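# Until with Short Bit Vectors: Excluded Minors and Genus

Claude

*Autonomous unpublished manuscript*

## Abstract

In their reduction from QCTL to QBF, Hossain and Laroussinie encode an Until modality with a vector of $\lceil\log(|V|+1)\rceil$ existential bits per state, and with constraints that only relate neighbouring states. We ask how short these vectors can be when the constraints stay local but may be tailored to the transition graph. For a class of graphs closed under subgraphs, we prove that a constant length suffices if and only if the class excludes a minor. For graphs of Euler genus $g$, the optimal length is $\Theta(\log g)$ in the worst case. Both results hold for the existential and for the universal Until. On structures of bounded degree that exclude a fixed minor, we obtain CNF encodings of linear size.

## 1 Introduction

QCTL adds propositional quantifiers to CTL [13]. Under the structure semantics, a quantified proposition is one Boolean variable per state, and this leads to the reductions to QBF of Hossain and Laroussinie [10]. The delicate operator is Until. It is a least fixed point, and its usual characterization costs a quantifier alternation. The last reduction of [10] avoids this cost: each state guesses in binary its distance to the target, and compares it with the guesses of its successors. Similar counters are standard in SAT encodings of acyclicity [7, 11].

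These vectors have the same length on all structures of a given size, although the reduction knows the transition graph and is free to exploit it. So we ask: *on which Kripke structures are long vectors really needed?*

Some special cases have been studied in other settings. Reinhardt [14] showed that the connectivity of a picture can be checked by a finite tiling system, and Borchert and Reinhardt [3] did the same for the acyclicity of grid graphs. The latter fails when wires may cross [12]. The closest result is due to Brock-Nannestad [5]: undirected acyclicity has local constraints with one bit per vertex on planar graphs, and $2g+1$ bits on a surface with $g$ handles. When the verifier does not know the graph, $\Omega(\log|V|)$ bits are already needed to tell paths from cycles [9].

We prove the following, for each of $\mathsf{EU}$ and $\mathsf{AU}$.

- On a subgraph-closed class of graphs, local encodings with vectors of bounded length exist exactly when the class excludes a minor.
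- On graphs of Euler genus $g$, length $O(\log(g+2))$ is sufficient, and this is optimal in the worst case. The dependence on $g$ is exponentially better than in [5], and our construction also handles directed acyclicity.

The upper bound for excluded minors uses the structure theorem of Robertson and Seymour [15] and a theorem of Bourneuf et al. [4] on pathwidth. We handle tree decompositions with the load-balancing argument of Bojańczyk and Pilipczuk [2]. Geniet and Giocanti [8] extended that argument to large bags to prove an analogous dichotomy for cycle bases, and we follow their overall plan.

Section 2 defines local encodings. Section 3 gives the constructions, and Section 4 the lower bound. The proof about tree decompositions is in the appendix.

## 2 Definitions

### 2.1 Kripke structures and local encodings

A *frame* is a pair $\mathcal F=(V,E)$, where $V$ is a finite set of states and $E\subseteq V\times V$ gives each state a successor. A Kripke structure is a frame with a labelling. The *graph* of $\mathcal F$ is the simple undirected graph obtained by forgetting directions and loops.

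A state satisfies $\mathsf E\,p\,\mathsf U\,q$ (resp. $\mathsf A\,p\,\mathsf U\,q$) when some (resp. every) infinite path from it reaches a $q$-state after visiting only $p$-states. As in [10], the variable $p^x$ says that $p$ labels $x$.

**Definition 1.** Let $\mathsf Q\in\{\mathsf E,\mathsf A\}$. A *local encoding of width $b$* of $\mathsf{QU}$ on $\mathcal F$ is a formula
$$\exists (\bar z^x)_{x\in V}.\ \bigwedge_{x\in V}\theta_x$$
such that:

- each $\bar z^x$ is a vector of $b$ bits;
- $\theta_x$ is a propositional formula over the variables $p^y,q^y,\kappa^y,\bar z^y$, where $y$ is $x$ or a neighbour of $x$;
- the formula holds iff every $\kappa$-state satisfies $\mathsf Q\,p\,\mathsf U\,q$.

**Discussion on the definition.** The encoded property is the constraint $\mathsf{AG}(\kappa\Rightarrow\mathsf Q\,p\,\mathsf U\,q)$ produced by flattening in [10], once unreachable states are removed. The rules of [10] give width $\lceil\log(|V|+1)\rceil$. The $\theta_x$ may depend on the frame, but not on the labelling, since $p$, $q$ and $\kappa$ may be quantified. We allow $\theta_x$ to mention predecessors and we do not bound its size. For bounded degree and width, neither freedom matters (Corollary 14).

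### 2.2 Certificates

It is convenient to put the bits on the edges. Let $G$ be a fixed undirected multigraph whose vertices hold inputs. An input on an edge is held by both ends. A *scheme of cost $c$* gives each vertex an arbitrary test on its input and on $c$-bit words written on its incident edges. It *certifies* a property of the input if the property holds exactly when some choice of words passes all tests.

We use three simple constructions.

- A scheme can guess additional data, and can run several schemes together by adding their costs.
- Suppose that the vertices of $G'$ are mapped to vertices of $G$, and its edges to walks between the images of their ends, each edge of $G$ being used at most $d$ times. We say that $G'$ is *routed in $G$ with congestion $d$*. A scheme of cost $c$ on $G'$ then gives one of cost $dc$ on $G$.
- A sum can be checked by passing partial sums along a fixed spanning tree or, in an embedded graph, along the boundary of a face. In this way a face can also hold data and check sums.

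Let $a(G)$ be the least cost for the following problem: the input is a set $D$ of arcs, obtained by orienting some edges of $G$, and the property is that $D$ has no directed cycle. Components can be treated separately, and loops and parallel edges do not increase $a(G)$.

## 3 Encoding Until with short vectors

### 3.1 Overview

Our results are the following. Their lower bounds are proved in Section 4.

**Theorem 2.** *Let $\mathcal C$ be a class of graphs closed under subgraphs, and $\mathsf Q\in\{\mathsf E,\mathsf A\}$. Then $\mathsf{QU}$ has local encodings of bounded width on the frames whose graph is in $\mathcal C$ iff some graph is a minor of no member of $\mathcal C$.*

**Theorem 3.** *On every frame whose graph has Euler genus at most $g$, both $\mathsf{EU}$ and $\mathsf{AU}$ have local encodings of width $O(\log(g+2))$. Both require width $\Omega(\log g)$ on some such frames of maximum degree 3.*

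We first reduce Until to acyclicity. A *level function* for $D$ is a map $\eta:V\to\mathbb N$ that does not decrease along arcs. Let $D_\eta$ be the set of arcs whose ends have the same level.

**Lemma 4.** *For any level function $\eta$, the set $D$ is acyclic iff $D_\eta$ is. If $D$ is acyclic and $S\subseteq V$, there is a level function $\eta\le 2|S|$ such that no arc of $D_\eta$ meets $S$. Hence $a(G)\le a(G-S)+O(\log(|S|+2))$.*

*Proof.* A cycle stays in one level. For the second claim, fix a topological order. Let $\eta(v)$ be twice the number of elements of $S$ strictly before $v$, plus one if $v\in S$. ∎

**Proposition 5.** *Let $G$ be the graph of $\mathcal F$, and suppose that $G-S$ is $d$-degenerate. Then $\mathsf{EU}$ and $\mathsf{AU}$ have local encodings on $\mathcal F$ of width $O\big(d\,(a(G-S)+1)+\log(|S|+2)\big)$.*

*Proof.* The property for $\mathsf{EU}$ (resp. $\mathsf{AU}$) holds iff there are a set $Y$ containing the $\kappa$-states and an acyclic set $D$ such that every $x\in Y$ meets one of two conditions:

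- $x$ satisfies $q$;
- $x$ satisfies $p$, and some (resp. every) transition from $x$ belongs to $D$ and leads to $Y$.

One direction is an induction along $D$. For the other, take for $Y$ the least fixed point, and for $D$ the transitions in $Y$ along which the fixed-point stage decreases.

We guess $Y$, a map $\eta\le 2|S|$, and a set $D'$ of arcs of $G-S$ with a certificate of acyclicity. We let $D$ consist of the transitions that increase $\eta$ and the arcs of $D'$ that preserve it. This set is acyclic, and by Lemma 4 every acyclic set of transitions is contained in one of this form. Finally, we store the data of each edge of $G-S$ at one of its ends, with at most $d$ edges per state. ∎

We also need the following result of Bourneuf, Joret, Micek, Milanič and Pilipczuk [4, Theorem 1]: *a connected graph of pathwidth less than $k$ has a tree decomposition of width bounded in terms of $k$, indexed by one of its spanning trees, in which every vertex belongs to its own bag.*

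**Lemma 6.** *Fix $k$, finite alphabets for the inputs on vertices and oriented edges, and an MSO sentence. This sentence can be certified at bounded cost on connected graphs of pathwidth at most $k$.*

*Proof.* Root the spanning tree given by [4]. Colour the vertices with boundedly many colours, distinct within each bag. Label each node $v$ with:

- its own colour and input;
- the colours in its bag, and those of the vertices shared with the parent bag;
- the inputs of the edges $vu$ with $u$ in the topmost bag containing $v$, indexed by the colour of $u$.

These labels have bounded size, $v$ knows its label, and every edge is recorded at one of its ends. A vertex $u$ is in the bag of $x$ iff its colour is shared all along the tree path from $u$ to $x$. So the graph and its inputs are MSO-definable in the labelled tree. The sentence is therefore evaluated by a finite bottom-up tree automaton, and we write its run on the tree edges. ∎

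### 3.2 Surfaces

In this subsection, $G$ is connected and cellularly embedded in a closed surface of Euler genus $g$. Let $\Delta$ be the barycentric subdivision of the embedding, and $\Gamma$ its dual graph. Each triangle of $\Delta$ has as corners a vertex of $G$, an edge midpoint and a face centre. Placing each triangle at its vertex routes $\Gamma$ in $G$ with congestion 2.

Fix a vertex $r$ and an incident face $f_0$. Suppose that every vertex other than $r$ and every face other than $f_0$ picks an incident edge, and that no edge is picked twice. Let $T$ and $C$ be the sets picked by the vertices and by the faces. We call this a *tree–cotree pair* if $T$ is a spanning tree and $C$ is a spanning tree of the dual. Every spanning tree extends to such a pair (see [6]). The use of interleaved trees as a certificate goes back to [14].

**Lemma 7.** *Being a tree–cotree pair can be certified at cost $O(\log(g+2))$.*

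*Proof.* The conditions on the picks are checked at constant cost. By Euler's formula, the set $X$ of unpicked edges then has size $g$. Each end of an edge of $X$ supplies one unit of a flow in $T$, which only $r$ may absorb. Each side of an edge of $X$ supplies one unit of a dual flow in $C$, which only $f_0$ may absorb. In a tree–cotree pair these flows exist, and all values and partial sums are $O(g)$.

Conversely, suppose that the flows exist. Counting edges shows that the component $T_0$ of $r$ in $T$ and the component $C_0$ of $f_0$ in $C$ are trees. By flow conservation, $T_0$ contains the ends of the edges of $X$, and $C_0$ contains the faces on their sides.

The surface is obtained by thickening the spanning subgraph $T\cup X$ and the spanning dual subgraph $C$, and gluing them along their boundaries. Consider a boundary circle of the thickened $T_0\cup X$. If $g>0$, it runs along an edge of $X$. If $g=0$, it passes through $f_0$. In both cases it bounds the thickened $C_0$, which is a disc. So these two components together form a closed surface, which must be the whole surface. Hence $T_0$ and $C_0$ are spanning. ∎

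A connected plane digraph is acyclic iff its dual is strongly connected. To use this classical fact, we cut $D$ into a few planar levels. These levels depend on the input, so their planarity has to be certified too.

**Proposition 8.** *A graph of Euler genus at most $g$ satisfies $a(G)=O(\log(g+2))$.*

*Proof.* We may assume that $G$ is connected and cellularly embedded. If the surface is not orientable, we pass to its orientable double cover. The lift of $G$ is routed in $G$ with congestion 2, and $D$ is acyclic iff its lift is. So let the surface be orientable, with $\gamma\le g$ handles.

The *curves* of a spanning subgraph $H$ are the boundary circles of its thickening. Its *genus* is the total genus of the surface obtained by capping them. This genus is additive over components and does not increase when edges are deleted.

The curves form a partition of the vertices of $\Gamma$ into cycles, which is determined locally by $H$: a curve runs along the edges of $H$ and crosses the other edges. If $H$ is oriented, let $\Gamma_H$ be the digraph in which curves can be followed in both directions, and each edge of $H$ can be crossed from left to right. It is supported by $\Gamma$.

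The certificate contains a level function $\eta\le 2\gamma$ and an oriented spanning subgraph $H\supseteq D_\eta$. It establishes that:

1. $H$ contains a spanning tree $T$;
2. $\Gamma_H$ is strongly connected;
3. $H$ has genus 0.

These conditions say that $H$ is a connected plane digraph with a strongly connected dual. So they imply that $D$ is acyclic.

Conversely, let $D$ be acyclic. Cut a topological order greedily into maximal intervals on which $D$ has genus 0. Two consecutive intervals together have positive genus, so there are at most $2\gamma+1$ intervals. They define $\eta$. We obtain $H$ by connecting the components of $D_\eta$ with bridges, which preserves acyclicity and genus 0.

Condition 1 is certified by Lemma 7. So is condition 2, with two spanning trees of $\Gamma$, directed towards and away from a fixed root. By Euler's formula, condition 3 says that $H$ has at least $|H\setminus T|+1$ curves. We certify this as follows.

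Call *zone* a component of the spanning dual subgraph formed by the edges outside $H$. Each curve lies in one zone, and each zone contains a curve. We mark some zones. Each face of a marked zone picks at most one incident edge, and we require that all edges outside $H$ in marked zones are picked. A zone with $m$ faces has at least $m-1$ such edges, so it picks at most one edge of $H$. Let $x$ be the number of unpicked edges of $H\setminus T$. There are thus at least $|H\setminus T|-x$ curves in marked zones.

We compute $x$, require $x\le2\gamma$, and exhibit $x+1$ further curves. Each curve carries a number in $\{0,\dots,2\gamma+1\}$, which must be 0 in marked zones. A counter follows a fixed walk that visits all of $\Gamma$ and uses each edge at most twice. It starts at 0, may go from $i-1$ to $i$ only on a curve numbered $i$, and must end at $x+1$. These tests imply condition 3, and they cost $O(\log(g+2))$.

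It remains to see that they can be passed when $H$ has genus 0. View each zone $R$ as a surface, with $\gamma_R$ handles and $b_R$ boundary curves. Euler's formula gives
$$\sum_R(\gamma_R+b_R-1)=\gamma .$$
A zone that is not a disc contributes at least $b_R/2$. We leave unmarked the zones that are not discs, or one arbitrary zone if all are discs. The unmarked zones then contain $y$ curves, with $1\le y\le 2\gamma+1$.

The edges of $H\setminus T$ connect the zones in the dual. Choose a spanning forest of the zones, rooted at the unmarked ones. Each marked zone is a tree of faces, so its faces can pick all its inner edges and the edge to its parent. If $H$ has $f$ curves, we get $x=(f-1)-(f-y)=y-1$. We number the $y$ curves in the order in which the walk first meets them. ∎

This gives the upper bound of Theorem 3. Indeed, let $S$ be what remains after repeatedly deleting vertices of degree at most 6. Euler's formula gives $|S|\le 6g$, the graph $G-S$ is 6-degenerate, and Proposition 5 applies.

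### 3.3 Vortices

We use a form of near-embedding that is inherited by subgraphs.

**Definition 9.** A *$k$-drawing* of $G$ consists of:

- a compact connected surface $\Sigma$ with $\chi(\Sigma)\ge-k$, whose boundary circles are called *cuffs*;
- a subgraph $G_0$ embedded in $\Sigma$, meeting the cuffs only in vertices, called *boundary vertices*;
- a set $A$ of at most $k$ vertices;
- a set $W$ of vertices and, for each $\alpha\in W$, a nonempty closed connected subset $J_\alpha$ of a cuff, each point lying in at most $k$ of these sets.

We require that $W\cap V(G_0)$ is the set of boundary vertices, and that $b\in J_b$ for each of them. Every edge outside $G_0$ must either meet $A$, or join two vertices $\alpha,\beta\in W$ with $J_\alpha\cap J_\beta\ne\emptyset$.

**Regions.** Suppose that there is a cuff, that every cuff has a boundary vertex, and that $G_0\cup\partial\Sigma$ is connected. The boundary vertices divide the cuffs into *gaps*. Let $G_1$ be $G_0$ with the gaps added as edges. We may assume that all faces of $G_1$ are discs, since replacing a face by one disc per boundary walk does not decrease $\chi(\Sigma)$.

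In each face with $d\ge1$ gaps, draw $d$ disjoint *chords*. Each chord joins interior points of two consecutive gaps (the same gap if $d=1$), and runs alongside the walk of $G_0$ between them. The chords cut $\Sigma$ into *regions*: one for each component of $G_0$, and a central disc for each of these faces. Let $I$ be the connected multigraph whose nodes are the regions and whose edges are the chords, and let $\rho$ be its cycle rank. Since $\chi(\Sigma)=\sum_R\chi(R)-|E(I)|$, we have
$$\rho+\sum_R\big(1-\chi(R)\big)=1-\chi(\Sigma)\le k+1, \tag{1}$$
and every term on the left is nonnegative.

**Lemma 10.** *If $G$ has a $k$-drawing in which $G_0$ has at most $k$ components, then $a(G)$ is bounded in terms of $k$.*

The idea is to give each vertex the height of the highest boundary vertex from which it can be reached. These heights are too long to be written down. But they are constant on trees attached to the cuffs, and this lets us certify them through local comparisons alone.

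*Proof.* All constants depend on $k$ only.

*Preparation.* We may assume that $G$ is connected and, after guessing a level function, that no arc of $D$ meets $A$. Write $D=D_0\cup D_W$, where $D_0$ is the part in $G_0$. The two parts share only boundary vertices.

Make $G_0$ connected with fewer than $k$ new edges, drawn on new handles and routed arbitrarily in $G$. Cap the cuffs that have no boundary vertex. If no cuff remains, the two parts of $D$ are disjoint, and Proposition 8 and Lemma 6 handle them separately.

Otherwise, form $G_1$ as above. Since $G_0$ is connected, $\rho$ is the sum of $d-1$ over the faces with $d\ge 1$ gaps. By (1), all but $O(k)$ gaps are alone on their face. We route each of these around the rest of its face, and the others arbitrarily. Thus $G_1$ is routed in $G$ with bounded congestion.

Now cap every cuff, and let $\Delta$ and $\Gamma$ be as in Section 3.2 for $G_1$. Data attached to a vertex of $\Delta$ are copied on its incident triangles. We view $D_0$, subdivided, as a digraph in $\Delta$. Let $B$ be the set of vertices of $\Delta$ on the cuffs, and call *cuff edges* the edges of $\Delta$ along the cuffs.

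*The certificate.* Each vertex $v$ of $\Delta$ has *slots* $(v,0),\dots,(v,k)$. We guess:

- for each triangle $\tau$, a total preorder $\le_\tau$ on the slots of its corners, such that two triangles sharing an edge agree on the slots of its ends;
- a tree–cotree pair, formed by a spanning tree $T$ of $\Delta$ rooted at the centre of a cap and a spanning tree $C$ of $\Gamma$, certified by Lemma 7 applied to $\Gamma$;
- for each slot, a level $\lambda$ in a range of size $O(k^2)$;
- for each vertex $v$, an index $s(v)\in\{0,1\}$, and whether $v$ is *frozen*.

We check the following.

(a) $D_0$ is acyclic.

(b) In each triangle, $\lambda$ is nondecreasing for $\le_\tau$, and slots with the same odd level are equivalent. All slots of frozen vertices have odd levels.

(c) If $v$ is not frozen, every edge at $v$ is in $T$ or dual to an edge of $C$. Moreover, $(u,i)$ is equivalent to $(v,i)$ for every child $u$ of $v$ and every $i$.

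(d) We have $s(b)=1$ at boundary vertices, and $(u,s(u))\le(v,s(v))$ for every arc $uv$ of $D_0$.

(e) $D_W$ is acyclic. Whenever it has a nonempty path from a boundary vertex $b$ to a boundary vertex $b'$, there is a sequence of slots from $(b,1)$ to $(b',1)$ in which every step is an inequality recorded on a cuff edge, and some step is strict.

Test (a) uses Proposition 8, and tests (b)–(d) are local in $\Gamma$. For (e), consider the graph formed by the cuff edges and the edges of $G$ outside $G_0$ that avoid $A$. It is routed in $G$ with bounded congestion. Its pathwidth is $O(k)$, because its vertices can be represented by arcs of the cuffs, with adjacent vertices intersecting and each point covered $O(k)$ times. On each of its components, (e) is an MSO property, so Lemma 6 applies.

*Soundness.* We claim that a single map $\mu$, from the slots to a linear order, induces all the preorders $\le_\tau$.

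Going down the tree $C$, choose for each triangle rational values $h_\tau$ that induce $\le_\tau$ and agree with the parent triangle on the shared edge. This is possible because $\mathbb Q$ is dense and has no endpoints. For a slot $\sigma$ of $\tau$, put
$$\mu_\tau(\sigma)=\begin{cases}(\lambda(\sigma),h_\tau(\sigma))&\text{if }\lambda(\sigma)\text{ is even,}\\(\lambda(\sigma),0)&\text{otherwise,}\end{cases}$$
with the lexicographic order. By (b), $\mu_\tau$ induces $\le_\tau$.

We show that $\mu_\tau(v,i)$ does not depend on $\tau$, by induction from the leaves of $T$. This is clear if $v$ is frozen. Otherwise, walk around $v$. The value does not change across an edge dual to $C$. It does not change across an edge to a child $u$ either, since on both sides it equals the value of $(u,i)$. At most one edge remains, the one to the parent, so we reach all triangles at $v$. This proves the claim.

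By (d), $\mu(v,s(v))$ does not decrease along $D_0$. By (e), it increases strictly along any nonempty path of $D_W$ between boundary vertices. Since $D_0$ and $D_W$ are acyclic, so is $D$.

*Completeness.* Let $h$ be a topological numbering of $D$ by distinct positive integers. At each $v\in B$, put $\mu(v,0)=0$, and list in the other slots the values $h(\alpha)$ with $v\in J_\alpha$, padding with zeros. At a boundary vertex $b$, we list $h(b)$ in slot 1.

If a vertex $v$ of $\Delta$ is reachable in $D_0$ from a boundary vertex, let $\eta(v)$ be the largest $h(b)$ over such vertices $b$, and put $s(v)=1$. Otherwise put $\eta(v)=s(v)=0$. Then $\eta$ does not decrease along $D_0$, and $\eta(b)=h(b)$ at boundary vertices.

Each $v\notin B$ with $\eta(v)>0$ chooses a predecessor in $D_0$ with the same value of $\eta$. These choices form trees rooted at boundary vertices. Extend them to a spanning forest $F$ of $\Delta$ minus the cap centres, with exactly one vertex of $B$ in each tree. Copy the slot values of that vertex throughout its tree, and give the value 0 to the slots of the cap centres. Then $\mu(v,s(v))=\eta(v)$. We take the preorders induced by $\mu$, and (d) holds.

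To obtain $T$, add to $F$ all edges from the cap centres to $B$, and then $O(k)$ linking edges to connect the different caps. Complete $T$ into a tree–cotree pair, which leaves $O(k)$ edges unpicked. Freeze the cap centres, and every tree of $F$ that meets a linking or unpicked edge. Any other tree of $F$ is attached to the rest of $T$ only by its edge to a cap centre, so (c) holds.

The frozen slots take a set $S$ of $O(k^2)$ values. Let $\lambda(\sigma)$ be twice the number of elements of $S$ strictly below $\mu(\sigma)$, plus one if $\mu(\sigma)\in S$. This gives (b).

For (e), call $\alpha\in W$ *visible* if $J_\alpha$ meets $B$. The slots listing a visible $\alpha$ are linked by equalities along cuff edges. Take two consecutive visible vertices $\alpha,\alpha'$ on a path of $D_W$. The sets $J$ of the vertices between them, if there are any, lie inside a single cuff edge. So in all cases $J_\alpha$ and $J_{\alpha'}$ meet a common cuff edge, and each contains one of its ends. That edge records $h(\alpha)<h(\alpha')$. ∎

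### 3.4 Excluded minors

Consider a tree decomposition in which every edge is *owned* by one node whose bag contains its ends. The *adhesion sets* are the intersections of adjacent bags, and the *adhesion* is their maximum size. The *torso* of a node consists of its bag, the edges it owns, and a clique on each of its adhesion sets. An *$s$-piece* is a subgraph $P$ of the torso of a node, such that at most $s$ vertices of $P$ meet an edge that is owned by this node and missing from $P$.

The next proposition is proved in Appendix A.

**Proposition 11.** *If $G$ has a tree decomposition of adhesion at most $k$ whose $5k$-pieces $P$ all satisfy $a(P)\le c$, then $a(G)$ is bounded in terms of $k$ and $c$.*

We apply it twice. The first application removes the assumption on components from Lemma 10.

**Lemma 12.** *If $G$ has a $k$-drawing, then $a(G)$ is bounded in terms of $k$.*

*Proof.* By Lemma 4, we may assume that $A=\emptyset$ and that $G$ is connected. By Lemma 10, we may assume that $G_0$ has several components. Then a cuff without boundary vertices carries no $J_\alpha$, and we cap it. Now $G_0\cup\partial\Sigma$ is connected, so we can form the regions and the graph $I$.

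Choose a spanning tree of $I$. Let $A'$ be the set of $\alpha\in W$ such that $J_\alpha$ contains an end of a chord outside this tree. By (1), $|A'|\le 2k(k+1)$. The bag of a region $R$ consists of $A'$, the vertices of $G_0$ in $R$, and the $\alpha$ such that $J_\alpha$ meets $R$. An edge of $G_0$ is owned by its region. Any other edge $\alpha\beta$ is owned by a region meeting $J_\alpha\cap J_\beta$.

For $\alpha\notin A'$, moving along $J_\alpha$ describes a walk in the spanning tree. So we have a tree decomposition. If such an $\alpha$ is in two adjacent bags, then $J_\alpha$ contains an end of the tree chord between them. Hence the adhesion is at most $k'=|A'|+2k$.

We now draw the torso of $R$ in the surface $R$, which has $\chi(R)\ge-k$ by (1). The embedded subgraph is $G_0\cap R$, and $A'$ plays the role of $A$. For $\alpha\notin A'$, replace $J_\alpha$ by $J_\alpha\cap R$ together with the chords of $R$ that it meets. This set is connected, since a walk in a tree that leaves $R$ through a chord can only return through the same chord. A boundary vertex of $G_0\cap R$ that lies in $A'$ keeps only its own point. Each point is covered at most $2k$ times, and the members of an adhesion set outside $A'$ all share a chord. So this is a $k'$-drawing.

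A $5k'$-piece of this torso inherits the drawing. The graph $G_0\cap R$ is connected or empty, and all its edges are owned by $R$. If the embedded part of the piece is disconnected, each of its components therefore meets a missing owned edge. So there are at most $5k'$ components. Lemma 10 applies to the pieces, and Proposition 11 concludes. ∎

The structure theorem of Robertson and Seymour [15] implies the following: *for every $t$ there is $k$ such that every graph without a $K_t$ minor has a tree decomposition of adhesion at most $k$ whose torsos have $k$-drawings.* Here $A$ is the apex set, and $J_\alpha$ is the arc spanned by the boundary vertices whose vortex bags contain $\alpha$. Since drawings are inherited by subgraphs, Lemma 12 and Proposition 11 give:

**Proposition 13.** *For every $t$, the cost $a(G)$ is bounded on graphs without a $K_t$ minor.*

These graphs have bounded degeneracy, so Proposition 5 yields the upper bound of Theorem 2. For bounded degree, we also control the size of the formulas.

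**Corollary 14.** *Fix $t$ and $d$. Let $\mathcal F$ be a frame whose graph has maximum degree at most $d$ and no $K_t$ minor.*

1. *$\mathsf{EU}$ and $\mathsf{AU}$ have local encodings of bounded width in CNF, of size $O(|V|)$, where each clause concerns one state or the two ends of a transition.*
2. *For every prenex QCTL formula $\Phi$ and state $x_0$, there is a prenex QBF of size $O(|V|\cdot|\Phi|)$ whose free variables describe the labelling of $\mathcal F$, and which holds iff $x_0\models\Phi$. Its quantifier blocks are those of $\Phi$, followed by one existential block.*

*Proof.* Add to each vector a copy of the variables of the neighbours, and check these copies along transitions. Each $\theta_x$ then concerns boundedly many variables, all attached to $x$.

For the second claim, restrict $\mathcal F$ to the states reachable from $x_0$, and flatten $\Phi$ into constraints $\mathsf{AG}(\kappa_i\Rightarrow\theta_i)$ as in [10]. Use the first claim for the Until constraints. The rules of [10] for the other modalities have linear size. ∎

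## 4 Lower bound

We use a cut-and-paste argument on permutations, in the spirit of Schwentick [16]. The counting step adapts Bochert's argument on permutation groups [1] to arbitrary sets of permutations.

For $w\ge3$, a *box* has $w$ inputs and $w$ outputs. Input $i$ is the root of a binary out-tree with leaves $(i,1),\dots,(i,w)$. Output $j$ is the root of a binary in-tree with leaves $(1,j),\dots,(w,j)$. The trees share only their leaves. So there is exactly one route from each input to each output.

The frame $\mathcal F_w$ is a ring of eight boxes. Output $j$ of each box is linked to input $j$ of the next, except that the last box is linked to the first according to a fixed $w$-cycle $\sigma$. This frame has $O(w^2)$ states and maximum degree 3.

**Proposition 15.** *On $\mathcal F_w$, and on every frame obtained by subdividing its transitions, a local encoding of $\mathsf{EU}$ or $\mathsf{AU}$ has width $\Omega(\log w)$.*

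*Proof.* Given permutations $\pi_1,\dots,\pi_8$, *select* the states on the links and, in box $m$, those on the routes from $i$ to $\pi_m(i)$. The selected states induce disjoint cycles, one for each cycle of $\sigma\pi_8\cdots\pi_1$. Label them with $p$ and $\kappa$. Label one fixed input of the first box with $q$. For $\mathsf{AU}$, also label all unselected states with $q$. In both cases, the encoded property holds iff $\sigma\pi_8\cdots\pi_1$ is a $w$-cycle.

Take an encoding of width $b$. For each permutation $\pi$, fix a satisfying assignment for the sequence $(\pi,\pi^{-1},\dots,\pi,\pi^{-1})$. Cutting one transition in each link divides the frame into eight parts. The $16w$ ends of these transitions have the same labelling for all $\pi$. So there is a set $\Pi$ of at least $w!/2^{16wb}$ permutations whose assignments agree on these states.

By locality, we can use a different member of $\Pi$ in each part and still satisfy every $\theta_x$. Let $P=\{\pi'^{-1}\pi:\pi,\pi'\in\Pi\}$, which is closed under inverses. Then $\sigma c$ is a $w$-cycle for every $c\in P^4$. For a 3-cycle $c$, one of $\sigma c$ and $\sigma c^{-1}$ has three cycles. Hence $P^4$ contains no 3-cycle.

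Let $B\subseteq\{1,\dots,w\}$ be a smallest set on which the members of $\Pi$ have distinct restrictions. Suppose that $|B|>w/2$. Then two members agree on the complement of $B$, which gives a nontrivial $u\in P$ with support in $B$. Let $x$ be moved by $u$. Two members also agree on $B\setminus\{x\}$, which gives a $v\in P$ whose support meets $B$ exactly in $x$. The supports of $u$ and $v$ share exactly one point, so their commutator is a 3-cycle in $P^4$. This is a contradiction.

Thus $|B|\le w/2$ and $|\Pi|\le w!/\lceil w/2\rceil!$. It follows that $16wb\ge\log(\lceil w/2\rceil!)$. ∎

*Proof of the lower bounds in Theorems 2 and 3.* A graph of maximum degree 3 that is a minor of $G$ has a subdivision contained in $G$. So a subgraph-closed class that excludes no minor contains a subdivision of the graph of every $\mathcal F_w$, and the width is unbounded on this class. For Theorem 3, the Euler genus of $\mathcal F_w$ is $O(w^2)$, so we take $w=\Theta(\sqrt g)$. ∎

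In particular, on arbitrary frames the vectors of [10] have optimal length among local encodings, up to a constant factor.

## 5 Conclusion

The length of the bit vectors needed for a local encoding of Until depends on the shape of the transition graph. In the worst case it is logarithmic in the genus, and on subgraph-closed classes it is bounded exactly when a minor is excluded.

These are existence results. We have not analysed the time needed to build the encodings for excluded minors, and we have not tested any encoding with a solver. The construction for surfaces, which is explicit once an embedding is given, is the natural one to try first. The dependence on the excluded minor also remains open: Proposition 15 gives width $\Omega(\log t)$ for graphs without a $K_t$ minor, and we do not know whether $O(\log t)$ is enough.

## A Proof of Proposition 11

The cliques on the adhesion sets cannot always be routed in $G$ with bounded congestion. Following [2, 8], we merge nodes into clusters so that the remaining cliques can be routed, and we show that each cluster has a path-like structure. We give the full argument because we need the precise form of the pieces.

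**Blocks.** Assume that $G$ is connected and $k\ge1$, and root the decomposition. For a set $U$ of edges, let $\partial U$ be the set of vertices that meet both an edge in $U$ and an edge outside $U$. The boundary of a Boolean combination of sets is contained in the union of their boundaries.

For a node $z$, consider the graph formed by the edges owned in the subtree of $z$. The edge sets of its components are the *blocks at $z$*. The children of a block are the blocks contained in it at the children of $z$. The blocks form a tree with root $E(G)$, incomparable blocks are disjoint, and every block $\beta$ has $|\partial\beta|\le k$.

**Clusters and routing.** Let $K=k^2$ and $N=2K^2$. Going downwards, we declare some blocks to be *heads*, starting with the root. A head $\beta$ receives at most $N$ *requests*. A request is a pair of distinct vertices of $\partial\beta$, to be joined by a path in $\beta$. The head adds one request of its own for every pair in $\partial\beta$, which gives a total of $n\le N+K$.

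If $n=0$, let $Z=\{\beta\}$. Otherwise, let $uv$ be a most frequent request. Let $Z$ be the set of descendants $\gamma$ of $\beta$, including $\beta$, such that every $u$–$v$ path in $\beta$ uses an edge of $\gamma$. This set is closed under taking ancestors up to $\beta$. It is the *cluster* of $\beta$.

The *items* of $\gamma\in Z$ are the single edges of $\gamma$ that lie in no child, and the children of $\gamma$ that are not in $Z$. The latter are the new heads. The items of the cluster partition $\beta$ into connected sets.

We route each request along a path in the incidence graph between vertices and items. A path that passes through a new head gives it one request. No single new head separates $u$ from $v$. By the max-flow min-cut theorem, there are therefore two $u$–$v$ paths with no new head in common. We divide the copies of $uv$, of which there are at least $n/K$, evenly between these two paths. Each new head then receives at most
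$$n-\frac n{2K}+\frac12\le N$$
requests, as required.

Let $G^+$ be $G$ with a new clique on $\partial\beta$ for every head $\beta$. We have routed $G^+$ in $G$ with congestion at most $N+K+1$.

**Claim.** For every head $\beta$, there is a chain $\emptyset=U_0\subseteq\dots\subseteq U_m=\beta$ with $|\partial U_j|\le4k$, such that each $Q_j=U_j\setminus U_{j-1}$ is a union of items of a single member of $Z$, and $|\partial Q_j|\le5k$.

*Proof.* This is clear if $Z=\{\beta\}$. For $\gamma\in Z$, let $L(\gamma)$ and $R(\gamma)$ be the edge sets, possibly empty, of the components of $u$ and $v$ in $\beta\setminus\gamma$. Put $L^+(\gamma)=\beta\setminus R(\gamma)$. These sets are unions of items, their boundaries lie in $\partial\gamma\cup\partial\beta$, and $\gamma\subseteq L^+(\gamma)\setminus L(\gamma)$. If $\gamma'\in Z$ is a descendant of $\gamma$, then
$$L(\gamma)\subseteq L(\gamma')\subseteq L^+(\gamma')\subseteq L^+(\gamma).$$

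Fix a $u$–$v$ path in $\beta$. Let $\gamma,\gamma'\in Z$ be incomparable, and suppose that the path enters $\gamma$ first. As $\gamma$ is connected, $\gamma\subseteq L(\gamma')$. The last edge of the path in $\gamma\cup\gamma'$ is in $\gamma'$, since otherwise $u$ and $v$ would be connected outside $\gamma'$. Hence $\gamma'\subseteq R(\gamma)$. Now $L^+(\gamma)$ is connected, contains $\gamma$ and avoids $\gamma'$. So $L^+(\gamma)\subseteq L(\gamma')$.

If $\gamma_1,\dots,\gamma_d$ are the children of $\gamma$ in $Z$, in the order in which the path enters them, we obtain
$$L(\gamma)\subseteq L(\gamma_1)\subseteq L^+(\gamma_1)\subseteq\dots\subseteq L(\gamma_d)\subseteq L^+(\gamma_d)\subseteq L^+(\gamma).$$
Recursively, this gives a chain from $L(\beta)=\emptyset$ to $L^+(\beta)=\beta$. For each step $U\subseteq U'$ of this chain, there is a $\gamma\in Z$ such that $U'\setminus U$ lies in $L^+(\gamma)\setminus L(\gamma)$ and avoids the children of $\gamma$ in $Z$. It also avoids the members of $Z$ incomparable with $\gamma$, as these lie in $L(\gamma)$ or $R(\gamma)$. So its items belong to the ancestors $\gamma=\delta_0,\delta_1,\dots,\delta_\ell=\beta$.

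Refine this step by inserting the sets $U\cup(U'\cap\delta_i)$. The new differences are the sets $(U'\setminus U)\cap(\delta_i\setminus\delta_{i-1})$, with $\delta_{-1}=\emptyset$, and each consists of items of $\delta_i$. The boundary of a set in the refined chain is covered by four block boundaries, and that of a difference by five. ∎

Let $P_j$ be the subgraph of $G^+$ formed by the single-edge items in $Q_j$ and the cliques of the new heads in $Q_j$. Up to parallel edges, it is a subgraph of one torso. A vertex of $P_j$ that meets a missing edge owned by that node lies in $\partial Q_j$. So $P_j$ is a $5k$-piece, and $a(P_j)\le c$.

**The certificate.** We use the following gluing fact. If two acyclic digraphs share only the vertices of a common tournament, their union is acyclic. Indeed, a path of one of them between shared vertices can be replaced by an arc of the tournament.

We guess an orientation of all the new cliques of $G^+$. By the gluing fact, applied from the lowest heads upwards, it suffices to certify for each head $\beta$ the acyclicity of its cluster graph, which consists of $P_1,\dots,P_m$ and the clique on $\partial\beta$. Each edge of $G^+$ belongs to at most two cluster graphs.

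For each component $P$ of each $P_j$, add a clique on $V(P)\cap\partial Q_j$, route it inside $P$, and guess its orientation. This clique contains all the vertices that $P$ shares with the rest of the cluster graph. We make two checks.

1. Each $P$, together with its clique, is acyclic. By Lemma 4, a level function disposes of the arcs meeting the clique, so this costs $c+O(\log(k+2))$.
2. The union of these cliques and of the clique on $\partial\beta$ is acyclic. For any vertex, the indices $j$ such that it lies in $\partial U_j$ form an interval. So the sets $\partial U_{j-1}\cup\partial U_j\cup\partial\beta$ form a path decomposition of this union, with bags of size at most $9k$. Lemma 6 applies to each of its components.

By the gluing fact, these checks imply that $D$ is acyclic. Conversely, if $D$ is acyclic, they succeed when all cliques are oriented according to one topological order. All costs and congestions are bounded in terms of $k$ and $c$. ∎
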